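# A Logarithmic Threshold for Multiplier-Dependent Smoothing in the Hyperbolic Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hyperbolic Augmented Lagrangian Algorithm (HALA) uses one fixed smoothing parameter. We study how fast the parameter $\tau(r)$ of a constraint may vanish with its multiplier $r$. The problems considered are differentiable and convex, with a compact solution set, a Slater point and level-bounded subproblems. For $a\ge0$, the rule $\tau(r)=\tau_0/\ln^a(e+1/r)$ makes the dual values converge to the optimum on all such problems if and only if $a\le 2$. Every rule $\tau(r)=\tau_0r^p$ with $p>0$ can fail. The counterexamples have a $C^\infty$ objective, five sign constraints and unbounded primal iterates. For $a=2$ and semialgebraic data, the dual gap is $O(1/(k\ln^2k))$. No nondecreasing rule that always converges can raise this exponent 2 on any strongly convex problem with an inactive constraint.

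**Keywords** Hyperbolic augmented Lagrangian · Smoothing parameter · Convex problem · Counterexample · Lower bound

**Mathematics Subject Classification (2000)** 90C25 · 90C30 · 65K05

## 1 Introduction

This paper concerns multiplier methods for the convex problem

$$\min\{f(x)\mid g_i(x)\ge0,\ i=1,\dots,m\}.\tag{1.1}$$

Nonquadratic multiplier methods differ in their penalty function and in the way that function is scaled by the current multiplier. The exponential method [17], the entropy-like methods [8] and nonlinear rescaling [12] use penalties $\lambda\,\theta(g)$. Penalties $\lambda^2\theta(g/\lambda)$ are studied in [2], [3] and [15]. These convergence theories impose conditions on $\theta$, and several of them recover a primal solution by averaging.

Mallma Ramirez, Maculan, Xavier and Xavier [9] build HALA on the hyperbolic penalty $-\lambda g+\sqrt{\lambda^2g^2+\tau^2}$ of [18], with $\tau$ fixed. They prove convergence to a Karush-Kuhn-Tucker pair under the assumption that the primal sequence converges to a feasible point. A general framework that contains the hyperbolic method is analyzed in [4]. For the related proximal method with a logarithmic barrier, De Marchi, Malitsky and Taylor [7] prove a tight $O(\ln k/k)$ bound.

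**A Threshold for the Smoothing Parameter**

With a fixed $\tau$, the multiplier of an inactive constraint decays slowly. This can keep the dual gap from being $o(1/k)$ even for a strongly convex quadratic program. A natural remedy is to give constraint $i$ the parameter $\tau(\lambda_i)$, where $\tau(\cdot)$ is nondecreasing. The rules $\tau(r)=\tau_0r$ and $\tau(r)=\tau_0r^2$ produce the two classical scalings above, and HALA is the constant rule.

We determine how far this remedy can go, under assumptions C1–C3 of [9], which are recalled below.

- If
$$\liminf_{r\downarrow0}\ \tau(r)\ln^2r>0,\tag{1.2}$$
then the dual values converge to the optimum and the averaged primal iterates approach the solution set (Theorem 4.1). No assumption is made on the primal sequence.

- If
$$\int_0^1\frac{\sqrt{\tau(r)}}{r}\,dr<\infty,\tag{1.3}$$
then there is a $C^\infty$ problem with five sign constraints on which the multipliers converge to a nonoptimal point (Theorem 5.1). The failure occurs from every starting multiplier in a prescribed compact set.

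- The critical rule, of order $\ln^{-2}r$, has dual gap $O(1/(k\ln^2k))$ for semialgebraic data (Theorem 4.2). A rule that reaches $O(1/(k\ln^ak))$ with $a>2$ on even one strongly convex problem with an inactive constraint fails on some other problem (Corollary 5.2).

The primal iterates in the counterexample are unbounded. Theorem 4.1 shows that this is unavoidable when $\tau(r)/r\to\infty$ as $r\downarrow0$. To our knowledge, no threshold of this kind was known.

For small steps, the multiplier update is approximately a gradient step in the metric $\sum_i\tau(\lambda_i)\lambda_i^{-2}d\lambda_i^2$. Condition (1.3) says that the boundary of the orthant is at finite distance in this metric. Our potential function is the one associated with such Hessian metrics, see [1]. For constant $\tau$ this is the metric of affine scaling, whose known failures [10], [11] arise from the step length or from a semidefinite cone.

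Building a convex function around a prescribed trajectory is an established technique, see [6] and [16]. A squared logarithm also appears, through finite path length, in the study of Euclidean gradient flows [14]. The new ingredient here is a trajectory in which two pairs of multipliers take turns rising while both tend to zero.

Section 2 collects the assumptions and two elementary lemmas. Section 3 states the algorithm and studies its steps. Section 4 proves convergence and the rate, and Section 5 constructs the counterexample. Conclusions and open questions follow in Sections 6 and 7.

## 2 Preliminaries

In (1.1), $f:\mathbb R^n\to\mathbb R$ is convex, each $g_i:\mathbb R^n\to\mathbb R$ is concave, and all are continuously differentiable. We write $g=(g_1,\dots,g_m)$ and denote the optimal value by $f^*$.

**C1.** The solution set $X^*$ is nonempty and compact.

**C2.** There is a point $\hat x$ with $g_i(\hat x)>0$ for all $i$.

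For $\lambda\in\mathbb R^m_+$, let
$$L(x,\lambda)=f(x)-\lambda\cdot g(x),\qquad \Phi(\lambda)=\inf_xL(x,\lambda).$$
The dual function $\Phi$ is concave, upper semicontinuous and at most $f^*$. The set of Lagrange multipliers is $\Lambda^*=\{\lambda\ge0\mid\Phi(\lambda)=f^*\}$.

### 2.1 Hyperbolic Penalty

For $\lambda,\tau>0$, the function $P(y,\lambda,\tau)=-\lambda y+\sqrt{\lambda^2y^2+\tau^2}$ is decreasing and strictly convex in $y$. It satisfies

$$0\le P(y,\lambda,\tau)-2\lambda\max\{-y,0\}\le\tau.\tag{2.4}$$

Its derivative in $y$ is $-\lambda h(\lambda y/\tau)$, where
$$h(s)=1-\frac{s}{\sqrt{1+s^2}}$$
is a decreasing bijection from $\mathbb R$ onto $(0,2)$. We also put $\omega(s)=s(1-h(s))=s^2/\sqrt{1+s^2}$. Note that $\omega(s)\to0$ forces $s\to0$, and that $s^2\le2\omega(s)$ for $|s|\le1$.

**Lemma 2.1** *For every real $s$,*

$$\frac1{h(s)}\le1+s+2s^2,\qquad s\,h(s)\le\sqrt{\omega(s)},\qquad \ln\frac1{h(s)}\le4\sqrt{\omega(s)}.\tag{2.5}$$

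*Proof.* We have $1/h(s)=1+s^2+s\sqrt{1+s^2}$ and $s\sqrt{1+s^2}\le s+s^2$. This gives the first inequality. The other two are trivial for $s\le0$.

For $s>0$, the second follows from $h(s)\le(1+s^2)^{-1/4}$. For the third, note that $\sqrt{\omega(s)}\ge2^{-1/4}\min\{s,\sqrt s\}$. Moreover, $\ln(1+s+2s^2)$ is at most $3s$ for $s\le1$, and at most $\ln(4s^2)\le3\sqrt s$ for $s\ge1$. ■

**Lemma 2.2** *Let $\{\delta_k\}$ be nonnegative and nonincreasing, and let $a\ge0$ and $\epsilon>0$. If $\delta_{k+1}^2\le\epsilon(\ln k)^{-a}(\delta_k-\delta_{k+1})$ for all large $k$, then $\limsup_k k(\ln k)^a\delta_k\le8\epsilon$.*

*Proof.* Put $b_l=2^l(l\ln2)^a\delta_{2^l}$ and $\epsilon_l=\epsilon(1+1/l)^{2a}$. For large $l$, summing the hypothesis over $2^l\le k<2^{l+1}$ gives $b_{l+1}^2\le4\epsilon_lb_l$. Hence $b_{l+1}\le b_l/2+2\epsilon_l$, and so $\limsup b_l\le4\epsilon$. Monotonicity of $\{\delta_k\}$ gives the claim for the remaining indices. ■

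## 3 Hyperbolic Augmented Lagrangian with a Smoothing Rule

A *smoothing rule* is a nondecreasing function $\tau:(0,\infty)\to(0,\infty)$. Given a rule, define
$$L_H(x,\lambda)=f(x)+\sum_{i=1}^mP\big(g_i(x),\lambda_i,\tau(\lambda_i)\big).$$

**C3.** For every $\lambda\in\mathbb R^m_{++}$, the level sets of $L_H(\cdot,\lambda)$ are bounded.

By (2.4), C3 does not depend on the rule, so it coincides with assumption C3 of [9]. Assumptions C1–C3 are in force in Sections 3 and 4.

### 3.1 Algorithm

**Step 1.** Choose $\lambda^0\in\mathbb R^m_{++}$ and set $k=0$.

**Step 2.** Compute $x^{k+1}\in\operatorname{argmin}_xL_H(x,\lambda^k)$.

**Step 3.** For $i=1,\dots,m$, set

$$\tau_i^k=\tau(\lambda_i^k),\qquad s_i^k=\frac{\lambda_i^kg_i(x^{k+1})}{\tau_i^k},\qquad\lambda_i^{k+1}=\lambda_i^k\,h(s_i^k).\tag{3.6}$$

**Step 4.** Increase $k$ by one and return to Step 2.

We call a rule *globally convergent* if $\Phi(\lambda^k)\to f^*$ for every run on every problem that satisfies C1–C3.

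### 3.2 Study of the Algorithm

The first proposition extends the monotonicity and boundedness results of [9, Section 3.2] to arbitrary rules, by essentially the same argument. Put $E_k=\sum_i\tau_i^k\omega(s_i^k)$.

**Proposition 3.1** *For $k\ge1$ and $\mu\in\mathbb R^m_+$, we have $\Phi(\lambda^k)=L(x^k,\lambda^k)$ and*

$$\Phi(\mu)\le\Phi(\lambda^k)+g(x^k)\cdot(\lambda^k-\mu),\tag{3.7}$$

$$\Phi(\lambda^{k+1})-\Phi(\lambda^k)\ge E_k.\tag{3.8}$$

*Moreover, there is $B$ such that $\lambda_i^k\le B$ for all $i$ and all $k\ge0$.*

*Proof.* The optimality condition in Step 2 is $\nabla_xL(x^{k+1},\lambda^{k+1})=0$. Thus $x^k$ minimizes $L(\cdot,\lambda^k)$ for $k\ge1$, and (3.7) is the inequality $\Phi(\mu)\le L(x^k,\mu)$. Applying it at index $k+1$ with $\mu=\lambda^k$ gives (3.8). Finally, $\Phi(\lambda^1)\le\Phi(\lambda^k)\le f(\hat x)-\lambda^k\cdot g(\hat x)$ bounds the multipliers. ■

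Let $\Phi_\infty=\lim\Phi(\lambda^k)\le f^*$ and $\delta_k=\Phi_\infty-\Phi(\lambda^k)$. Then $E_k\le\delta_k-\delta_{k+1}$ for $k\ge1$, so $\sum E_k<\infty$.

**Proposition 3.2** *If $\tau(0+)=0$, then $\delta_k=o(1/k)$.*

*Proof.* Consider any subsequence along which $\lambda^k\to\bar\lambda$. Upper semicontinuity gives $\Phi(\bar\lambda)\ge\Phi_\infty$, so by (3.7)
$$\delta_{k+1}\le\sum_{i=1}^m\tau_i^ks_i^k\Big(h(s_i^k)-\frac{\bar\lambda_i}{\lambda_i^k}\Big).$$

If $\bar\lambda_i=0$, then by (2.5) the $i$-th term is at most $\sqrt{\tau_i^kE_k}$, and $\tau_i^k\to0$ along the subsequence.

If $\bar\lambda_i>0$, then $\tau_i^k$ stays between two positive constants. Hence $s_i^k=O(\sqrt{E_k})$, and the factor in parentheses tends to zero.

Thus $\delta_{k+1}\le o(1)\sqrt{E_k}$ along the subsequence. Since $\{\lambda^k\}$ is bounded, it follows that for each $\epsilon>0$ we have $\delta_{k+1}^2\le\epsilon E_k$ for all large $k$. Now apply Lemma 2.2 with $a=0$. ■

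**Proposition 3.3** *If (1.2) holds, then $\sum_k\|s^k\|^2<\infty$.*

*Proof.* It suffices to prove $\sum_k\omega(s_i^k)<\infty$ for each $i$. This is immediate from $\sum E_k<\infty$ if $\tau(0+)>0$, so suppose $\tau(0+)=0$.

Put $\ell_k=1+\ln(B/\min_i\lambda_i^k)$. By (1.2) and monotonicity of $\tau$, there is $c>0$ with $\tau_i^k\ge c^2/\ell_k^2$ for all $i,k$. Consequently $\omega(s_i^k)\le\ell_k^2E_k/c^2$. The last inequality in (2.5) now gives
$$\ell_{k+1}\le\ell_k\big(1+4\sqrt{E_k}/c\big).$$
By the Cauchy-Schwarz inequality and Proposition 3.2,
$$\sum_{2^l\le k<2^{l+1}}\sqrt{E_k}\le\sqrt{2^l\delta_{2^l}}\longrightarrow0.$$
Hence $\ln\ell_k=o(\ln k)$, and $\ell_k^2\le\sqrt k$ for large $k$. Finally,
$$\sum_{k\ge1}\sqrt k\,E_k\le\sum_{l\ge0}2^{(l+1)/2}\delta_{2^l}<\infty.\qquad■$$

The next result shows that a fast rate on a single run forces the rule to be small.

**Proposition 3.4** *Suppose that, for some $i$, we have $g_i(x^*)>0$ at a point $x^*\in X^*$ and $\sup_kg_i(x^k)<\infty$. Let $a\ge0$. If $f^*-\Phi(\lambda^k)=O(1/(k\ln^ak))$, then $\tau(r)=O(\ln^{-a}(1/r))$ as $r\downarrow0$. The same holds with $o$ in place of $O$.*

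*Proof.* We have $f^*-\Phi(\lambda^k)\ge\lambda^k\cdot g(x^*)\ge\lambda_i^kg_i(x^*)$. For small $r$, let $N$ be the first index with $\lambda_i^N<r$. The hypothesis gives $rN=O(\ln^{-a}(1/r))$, or the corresponding $o$ estimate.

Let $\Gamma>0$ be an upper bound for $g_i(x^k)$. Put $A=\Gamma/\tau(r)$ and $u_k=1/\lambda_i^k$. For $k<N$ we have $s_i^k\le A/u_k$. Since $h$ is decreasing, (2.5) gives
$$u_{k+1}\le u_k+A+2A^2/u_k.$$
The right side is at most $u_k+3A$ if $u_k\ge A$, and at most $2A+2BA^2$ otherwise. By induction,
$$1/r<u_N\le u_0+2BA^2+3AN.$$
For small $r$, one of the last two terms is at least $1/(3r)$. Therefore $\tau(r)\le\Gamma\max\{\sqrt{6Br},\,9rN\}$. ■

**Remark 3.1** If $f$ is strongly convex, then $\{x^k\}$ is bounded. Indeed, $L(x^k,\lambda^k)\le f(\hat x)$, the multipliers are bounded, and each $g_i$ lies below an affine function. Proposition 3.4 then applies whenever some constraint is inactive at the solution. For instance, on the box-constrained quadratic program in [9, Problem 5.2], the dual gap of a constant rule is never $o(1/k)$.

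## 4 Convergence Result

Let $\bar x^k=\frac1k\sum_{j=1}^kx^j$.

**Theorem 4.1** *Assume C1–C3 and one of the following conditions:*

*(i) the rule satisfies (1.2);*

*(ii) $\tau(r)/r\to\infty$ as $r\downarrow0$, and $\{x^k\}$ is bounded.*

*Then $\Phi(\lambda^k)\to f^*$ and $f(x^k)\to f^*$. The sequences $\{\bar x^k\}$ and $\{\lambda^k\}$ are bounded, and their limit points lie in $X^*$ and $\Lambda^*$, respectively. If also $\tau(0+)=0$, then $f^*-\Phi(\lambda^k)=o(1/k)$.*

*Proof.* We first check that $s^k\to0$. In case (i) this follows from Proposition 3.3. In case (ii), suppose that $|s_i^k|\ge\epsilon>0$ along a subsequence. Since $E_k\to0$, along that subsequence $\tau_i^k\to0$, and hence $\lambda_i^k\to0$. But then $s_i^k=g_i(x^{k+1})\lambda_i^k/\tau_i^k\to0$, a contradiction.

It follows that $\lambda_i^{k+1}g_i(x^{k+1})=\tau_i^ks_i^kh(s_i^k)\to0$. Therefore $f(x^k)\to\Phi_\infty$.

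For $0<r\le B$, define
$$U(r)=\int_r^\infty\frac{\tau(\min\{u,B\})}{u^2}\,du.$$
Monotonicity of $\tau$ gives $U(r)\ge\tau(r)/r$ and $U(r')-U(r)\le\tau(r)(1/r'-1/r)$ for all $r,r'\in(0,B]$. By (2.5),

$$U(\lambda_i^{k+1})-U(\lambda_i^k)\le g_i(x^{k+1})+e_i^k,\qquad e_i^k=\frac{2\tau_i^k}{\lambda_i^k}(s_i^k)^2.\tag{4.9}$$

We claim that $\sum_{j<k}e_i^j=o(k)$. In case (ii) this holds because $e_i^k=2g_i(x^{k+1})s_i^k\to0$.

In case (i), note that $e_i^k\le2\|s^k\|^2U(\lambda_i^k)$, and put $W_k=\sum_i\lambda_i^1U(\lambda_i^k)$. By (3.7),
$$\lambda^1\cdot g(x^{k+1})\le f^*-\Phi(\lambda^1)+\lambda^{k+1}\cdot g(x^{k+1})\le C$$
for some constant $C>0$. Thus (4.9) gives $W_{k+1}\le(1+2\|s^k\|^2)W_k+C$, and Proposition 3.3 gives $W_k=O(k)$. Hence $e_i^k=O(k\|s^k\|^2)$, and the claim follows from Kronecker's lemma.

Now sum (4.9), and use $U\ge0$ and the concavity of $g_i$. We obtain $\liminf g_i(\bar x^k)\ge0$. Convexity of $f$ gives $\limsup f(\bar x^k)\le\Phi_\infty\le f^*$.

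The convex function $\max\{f-f^*,-g_1,\dots,-g_m\}$ has the nonempty compact level set $X^*$. All its level sets are therefore bounded [13, Corollary 8.7.1]. So $\{\bar x^k\}$ is bounded, its limit points lie in $X^*$, and $\Phi_\infty=f^*$. The remaining assertions follow from upper semicontinuity of $\Phi$ and Proposition 3.2. ■

For the rate we use the Łojasiewicz inequality [5, Corollary 2.6.7]. It states that if $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\alpha$ for some $C,\alpha>0$.

**Theorem 4.2** *Assume C1–C3, and let $f,g_1,\dots,g_m$ be semialgebraic, for example polynomial. If $\tau(r)\ln^2r$ stays between two positive constants as $r\downarrow0$, then*
$$f^*-\Phi(\lambda^k)=O\Big(\frac1{k\ln^2k}\Big).$$

*Proof.* By Theorem 4.1 and its proof, $\delta_k=f^*-\Phi(\lambda^k)=o(1/k)$ and $s^k\to0$. The set
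$$Z=\{(\lambda,\delta)\mid\lambda\ge0,\ f^*-\Phi(\lambda)\le\delta\le\delta_1\}$$
is compact by C2 and upper semicontinuity. It is semialgebraic by the Tarski-Seidenberg theorem.

For $I\subset\{1,\dots,m\}$, let $\Lambda_I^*=\{\mu\in\Lambda^*\mid\mu_i=0\text{ for }i\in I\}$. Let $\psi_I(\lambda)$ be the distance from $\lambda$ to $\Lambda_I^*$, with $\psi_I=1$ if that set is empty. The Łojasiewicz inequality gives $C>0$ and $\alpha\in(0,1]$ such that
$$\psi_I(\lambda)\le C\Big(\delta+\sum_{i\in I}\lambda_i\Big)^\alpha\quad\text{on }Z,\text{ for every }I.$$

Take a large $k$ with $\delta_{k+1}>0$, and put $t_j=\delta_{k+1}^{(\alpha/2)^j}$ for $j=0,\dots,m+1$. These numbers increase with $j$, and $t_{m+1}\le k^{-\nu}$ with $\nu=(\alpha/2)^{m+1}$. One of the $m+1$ intervals $(t_j,t_{j+1}]$ contains no component of $\lambda^{k+1}$. For that $j$, let $I=\{i\mid\lambda_i^{k+1}\le t_j\}$. With $C'=(m+1)C$,
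$$\psi_I(\lambda^{k+1})\le C't_j^\alpha=C't_{j+1}^2<1.$$
So there is $\mu\in\Lambda_I^*$ with $|\lambda_i^{k+1}-\mu_i|\le C'k^{-\nu}\lambda_i^{k+1}$ for $i\notin I$.

Since $s^k\to0$, for large $k$ we have $\lambda_i^k\le2\lambda_i^{k+1}$ and $|g_i(x^{k+1})|\lambda_i^{k+1}\le3\sqrt{\tau_i^kE_k}$. In particular, $\tau_i^k\le\tau(2k^{-\nu})$ for $i\in I$. Inequality (3.7) now yields
$$\delta_{k+1}\le3m\Big(\sqrt{\tau(2k^{-\nu})}+C'k^{-\nu}\sqrt{\tau(B)}\Big)\sqrt{E_k}\le\frac{C''\sqrt{E_k}}{\ln k},$$
with $C''$ independent of $k$. This bound is trivial when $\delta_{k+1}=0$. Lemma 2.2 with $a=2$ completes the proof. ■

## 5 A Counterexample

**Theorem 5.1** *Let $\tau$ be a smoothing rule satisfying (1.3), and let $K\subset\mathbb R^5_{++}$ be compact. There is a convex function $f\in C^\infty(\mathbb R^5)$ such that the problem*

$$\min\{f(x)\mid x_i\ge0,\ i=1,\dots,5\}\tag{5.10}$$

*satisfies C1–C3 and has the following property. For every $\lambda^0\in K$, the iterates are uniquely determined, $\lambda^k$ converges to a point $\bar\lambda$, and*
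$$\Phi(\bar\lambda)=\lim_k\Phi(\lambda^k)=\lim_kf(x^k)<f^*,\qquad x_1^k+x_2^k+x_3^k+x_4^k\to-\infty.$$

We first prescribe the iterates and then fit $f$ to them. The first four multipliers form two pairs that tend to zero. At each step from the fifth on, one pair is rising, which makes the data compatible with convexity over short time spans. The fifth multiplier does the same over long spans. Condition (1.3) lets it do so with a finite total displacement.

### 5.1 Construction of the Iterates

Fix $\kappa\in(0,1]$ with $K\subset[\kappa,1/\kappa]^5$, and let $H=h^{-1}$. The prescribed sequences will satisfy

$$\lambda_i^k=\lambda_i^{k-1}\,h\big(\lambda_i^{k-1}x_i^k/\tau(\lambda_i^{k-1})\big),\qquad k\ge1.\tag{5.11}$$

We call this transition *step $k$*. With $r=\lambda_i^{k-1}$, we use two ways of choosing $x_i^k$.

- A *push with weight* $w>0$ sets $x_i^k=-w/r$. It multiplies $r$ by $h(-w/\tau(r))\in(1,2)$.
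- A *pull by the factor* $t\in(0,1)$ sets $x_i^k=\tau(r)H(t)/r>0$. It multiplies $r$ by $t$.

**Lemma 5.1** *There is a positive summable sequence $\{\sigma_k\}_{k\ge1}$ such that $\sqrt k\,\sigma_k$ is nonincreasing, $k^2\sigma_k$ is nondecreasing, and $\tau(2^{-k})=o(\sigma_k^2)$.*

*Proof.* The numbers $a_j=\sqrt{\tau(2^{-j})}$ are nonincreasing, and they are summable by (1.3). Choose positive $q_j\uparrow\infty$ with $\sum q_ja_j<\infty$, and set
$$\sigma_k=\sum_{j\ge1}\frac{q_ja_j}{j}\min\big\{(j/k)^{1/2},(j/k)^2\big\}.$$
Each summand has both monotonicity properties, and its sum over $k$ is at most $3q_ja_j$. The terms with $k/2\le j\le k$ give $\sigma_k\ge q_{\lceil k/2\rceil}a_k/4$. ■

**The fifth multiplier.** Put $c_1=\kappa^2/(32\tau(\kappa))$ and $c_2=\kappa^2/(4\tau(\kappa/4))$. Let $\gamma_k=\epsilon\sigma_k$, where $\epsilon>0$ is so small that
$$c_2\sum_k\gamma_k\le\kappa/4,\qquad\gamma_1\le\kappa\,\tau(\kappa)H(1/2).$$
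Set $\lambda_5^1=\kappa/2$ and $x_5^k=\gamma_k$ for $k\ge2$. Write $z_k=\lambda_5^k$ for the sequence determined by (5.11).

As long as $z_{k-1}\in[\kappa/4,\kappa/2]$, the argument $s$ of $h$ lies in $(0,1]$, where $s/2\le1-h(s)\le s$. By induction, the sequence stays in this interval and
$$c_1\gamma_k\le z_{k-1}-z_k\le c_2\gamma_k.$$
Thus $z_k\downarrow\bar z\ge\kappa/4$. For $j,k,l\ge1$, define
$$V_k=\sum_{i>k}\frac{\gamma_{i-1}+\gamma_i}2(z_{i-1}-z_i),\qquad D_{jk}=V_j-V_k-\gamma_k(z_j-z_k),\qquad d_l=\frac{c_1\gamma_1^2}{100\,l^5}.$$

**Lemma 5.2** *For $j\ne k$ we have $D_{jk}\ge d_{\min\{j,k\}}$. If $k\ge4$ and $j\ge3k/2$, then $D_{jk}\ge\frac{c_1}{500}\sum_{i=k}^j\gamma_i^2$.*

*Proof.* Let $l=\min\{j,k\}$. Since $\{\gamma_i\}$ decreases,
$$D_{jk}=\sum_{i=l+1}^{\max\{j,k\}}\Big|\gamma_k-\frac{\gamma_{i-1}+\gamma_i}2\Big|(z_{i-1}-z_i).$$
The term $i=l+1$ is at least $\frac{c_1}2(\gamma_l-\gamma_{l+1})\gamma_{l+1}$. Lemma 5.1 gives $\gamma_l-\gamma_{l+1}\ge\gamma_{l+1}/(3l)$ and $\gamma_{l+1}\ge\gamma_1/(4l^2)$. This proves the first assertion.

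For $i\ge5k/4$ we have $\gamma_k-\gamma_i\ge\gamma_i/10$. Hence, for $j\ge3k/2$,
$$D_{jk}\ge\frac{c_1}{20}\sum_{5k/4\le i\le j}\gamma_i^2.$$
For $k\ge4$, the interval $[5k/4,3k/2]$ contains at least $k/8$ integers, each with $\gamma_i^2\ge\gamma_k^2/6$. The interval $[k,5k/4)$ contains at most $k/2$ integers, each with $\gamma_i^2\le\gamma_k^2$. So the omitted terms add up to at most 24 times the displayed sum. ■

**The first four multipliers.** Write $y^k=(\lambda_1^k,\dots,\lambda_4^k)$ and $\xi^k=(x_1^k,\dots,x_4^k)$. Put
$$\beta=2^{-50},\qquad M=\frac{80H(\beta/2)}{\beta^2},\qquad w_k=\eta\gamma_k^2,\qquad G_k=\frac65\sum_{i>k}w_i,$$
where $\eta\in(0,c_1/3000]$ is so small that $G_1\le d_4/4$. Next choose $0<b\le\min\{1/4,\kappa/2\}$ such that

$$M\tau(b)\le d_4/4,\qquad M\min\{\tau(b),\tau(2^{-k})\}\le w_k\quad\text{for all }k.\tag{5.12}$$

This is possible because $\tau(0+)=0$ and $\tau(2^{-k})=o(w_k)$.

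Step 1 pulls all five components of $\lambda^0$ to $\lambda^1=(b,b,b,b,\kappa/2)$. The resulting $x^1$ is positive, satisfies $x_5^1\ge\gamma_1$, and ranges over a bounded set as $\lambda^0$ ranges over $K$. Nothing else in the construction depends on $\lambda^0$. Steps 2, 3 and 4 pull each of the first four components by $\beta$.

The remaining steps are divided into epochs $N<k\le2N$, for $N=4,8,16,\dots$. The pairs $\{1,2\}$ and $\{3,4\}$ lead in alternate epochs. Within an epoch, the pairs move as follows.

- The *leading* pair has both components pushed with weight $w_k/2$ at every step.
- The other pair *coasts* for $N<k\le3N/2$: both components are pushed with weight $w_k/20$.
- That pair then *falls* for $3N/2<k\le2N$, in blocks of two steps. The first step pushes its first component and pulls its second by $\beta$. The second step pushes its second component and pulls its first to the same resulting value. Each push at step $k$ has weight $w_k/20$.

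A falling block therefore has the form
$$(v,v)\ \to\ (tv,\beta v)\ \to\ (t'\beta v,t'\beta v),\qquad t,t'\in(1,2).$$
All its pull factors lie in $[\beta/2,2\beta]$. The two components of a pair are equal except in the middle of a falling block. Their ratio always lies in $[\beta/2,2/\beta]$.

**Lemma 5.3** *The following statements hold.*

*(a) $y_i^k\le b\,2^{1-k}$ for all $k\ge1$.*

*(b) Every push multiplies its component by a factor in $[9/5,2)$.*

*(c) If $Q$ is the nonleading pair at step $k\ge5$, then*
$$\sum_{i\in Q}\xi_i^ky_i^j\le0\quad\text{for all }j\ge1,\qquad\sum_{i\in Q}\xi_i^ky_i^k\ge-w_k/5.$$

*(d) $\xi_1^k+\dots+\xi_4^k\le-2^kw_k$ for $k\ge5$.*

*Proof.* (a) This is clear for $k\le4$. We claim that at time $N$, the pair about to lead is at most $b2^{-7N}$ and the other pair is at most $b2^{-3N}$. This holds for $N=4$.

Suppose it holds for $N$. At time $2N$, the first of these pairs is at most $b2^{-6N}$. The second is at most
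$$b2^{-3N}\,2^{N/2}(2\beta)^{N/4}\le b2^{-14N}.$$
This proves the claim for $2N$. Since a step at most doubles a component, all four components stay below $b2^{-2N}\le b2^{-k}$ during the epoch.

(b) By (a), $y_i^{k-1}\le\min\{b,2^{-k}\}$ for $k\ge2$. Then (5.12) gives $\tau(y_i^{k-1})\le w_k/M$. So the argument of $h$ in a push is at most $-M/20\le-4/3$, and $h(-4/3)=9/5$.

(c) Each pushed component contributes at least $-w_k/10$ to the second sum, and a pulled component contributes positively. The first inequality is clear for a coasting pair.

For a falling pair, let $p$ be the pushed index and $q$ the pulled one. The bound on ratios gives $y_q^j/y_q^{k-1}\le4\beta^{-2}y_p^j/y_p^{k-1}$. Hence
$$\xi_p^ky_p^j+\xi_q^ky_q^j\le\frac{y_p^j}{y_p^{k-1}}\Big(-\frac{w_k}{20}+\frac4{\beta^2}H(\beta/2)\frac{w_k}M\Big)=0.$$

(d) By (c) with $j=1$, the nonleading pair contributes at most zero. The leading pair contributes $-w_k/v$, where $v\le2^{-k}$ is its common value at time $k-1$. ■

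### 5.2 Results

Put $F_k=G_k+V_k$ and $\phi_k(x)=\lambda^k\cdot x-F_k$ for $k\ge1$. We have $F_k\to0$ and $\lambda^k\to\bar\lambda=(0,0,0,0,\bar z)$. The next lemma says that $\phi_k$ is strictly the largest of these affine functions at $x^k$.

**Lemma 5.4** *For all $j\ne k$ and all $\lambda^0\in K$,*

$$\phi_k(x^k)-\phi_j(x^k)\ge\tfrac12d_{\min\{j,k\}}.\tag{5.13}$$

*Proof.* The left side is at least $D_{jk}+R_{jk}$, where
$$R_{jk}=G_j-G_k-\xi^k\cdot(y^j-y^k).$$
Equality holds for $k\ge2$. For $k=1$, the inequality follows from $x_5^1\ge\gamma_1$ and $z_j<z_1$. By Lemma 5.2, it suffices to show $R_{jk}\ge-D_{jk}/2$.

First let $k\le4$, so that $G_j-G_k\ge-d_4/4$. If $k=1$, then $\xi^1\cdot(y^j-y^1)\le0$. If $k\in\{2,3,4\}$, then (5.12) gives
$$\xi^k\cdot(y^j-y^k)\le4\tau(b)H(\beta)\beta^{-2}\le d_4/4.$$
In both cases, $R_{jk}\ge-d_4/2\ge-D_{jk}/2$.

Now let $k\ge5$. Consider the pair that leads at step $k$, and let $v_j$ be the mean of its two components at time $j$. By Lemma 5.3(c),
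$$R_{jk}\ge G_j-G_k+w_k\frac{v_j-v_k}{v_{k-1}}-\frac{w_k}5.$$
Recall that $\{w_i\}$ decreases and that $v_k<2v_{k-1}$. There are four cases.

1. If $j=k-1$, then $R_{jk}\ge(\frac65-1-\frac15)w_k=0$.

2. If $j\le k-2$, then $R_{jk}\ge(\frac{12}5-2-\frac15)w_k>0$.

3. If $k<j\le3k/2$, the pair leads or coasts at all steps from $k$ to $j$. Indeed, $k\le2N$ implies $j\le3N$. By Lemma 5.3(b),
$$\frac{v_j-v_k}{v_{k-1}}\ge\frac95\Big(\big(\tfrac95\big)^{j-k}-1\Big)\ge\frac{36}{25}(j-k).$$
Since $G_k-G_j\le\frac65(j-k)w_k$, we obtain $R_{jk}\ge\big(\frac6{25}(j-k)-\frac15\big)w_k>0$.

4. If $j>3k/2$, then Lemma 5.2 and the choice of $\eta$ give
$$R_{jk}\ge-\frac65\sum_{i=k+1}^jw_i-\frac{11}5w_k\ge-3\eta\sum_{i=k}^j\gamma_i^2\ge-\frac{D_{jk}}2.\qquad■$$

*Proof of Theorem 5.1.* We take a smoothed maximum of the $\phi_k$ and one further function. Fix a convex $C^\infty$ function $\rho$ with $\rho(t)=\max\{t,0\}$ for $|t|\ge1$. For $\varepsilon>0$, the standard regularized maximum
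$$m_\varepsilon(u,v)=u+\varepsilon\rho\big((v-u)/\varepsilon\big)$$
is smooth, convex and nondecreasing in each variable. It equals $\max\{u,v\}$ when $|u-v|\ge\varepsilon$, and
$$\max\{u,v\}\le m_\varepsilon(u,v)\le\max\{u,v+\varepsilon\}.$$

**The objective.** For $\vartheta>0$, define the smooth convex function
$$\phi_0(x)=\bar z\big(\rho(x_5+1)-1\big)+\vartheta\ln\big(1+e^{x_1+x_2+x_3+x_4}\big).$$
It satisfies $\phi_0(x)>\max\{\bar zx_5,-\bar z\}$ everywhere, and its first term equals $\bar zx_5$ when $x_5\ge0$.

Letting $j\to\infty$ in (5.13) gives $\phi_k(x^k)\ge\bar zx_5^k+d_k/2$. For $k\ge5$, Lemma 5.3(d) and $w_k\ge w_1k^{-4}$ show that the logarithm in $\phi_0(x^k)$ is at most $\exp(-w_12^kk^{-4})=o(d_k)$. The points $x^1,\dots,x^4$ range over a bounded set. We can therefore fix $\vartheta$ so small that

$$\phi_0(x^k)\le\phi_k(x^k)-d_k/4\quad\text{for all }k\ge1\text{ and }\lambda^0\in K.\tag{5.14}$$

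Put $\varepsilon_k=d_k/10$, $f_0=\phi_0$ and $f_k=m_{\varepsilon_k}(f_{k-1},\phi_k)$. Each $f_k$ is smooth and convex, and
$$\max\{\phi_0,\dots,\phi_k\}\le f_k\le\max\{\phi_0,\phi_1+\varepsilon_1,\dots,\phi_k+\varepsilon_k\}.$$
On each compact set, $\phi_k+\varepsilon_k$ converges uniformly to $\bar zx_5$, which is strictly below $\phi_0$. Hence $f_k=f_{k-1}$ on that set for all large $k$. It follows that $f=\lim f_k$ is convex and of class $C^\infty$.

**The assumptions.** Since $f\ge\max\{-\bar z,\phi_1\}$, for every $t\in(0,1]$ we have $f(x)\ge t\lambda^1\cdot x-\text{const}$. This proves C1, and C2 is evident. Given $\lambda\in\mathbb R^5_{++}$, choose $t$ with $t\lambda^1\le\lambda$. Then (2.4) gives
$$L_H(x,\lambda)\ge t\sum_i\lambda_i^1|x_i|-\text{const},$$
which proves C3.

**The iterates.** By (5.13) and (5.14), $f_{k-1}(x^k)<\phi_k(x^k)-\varepsilon_k$. Thus $f_k=\phi_k$ near $x^k$. For $j>k$, (5.13) gives $\phi_j(x^k)+\varepsilon_j<\phi_k(x^k)$, so inductively $f_j=\phi_k$ near $x^k$. Since the sequence $\{f_j\}$ stabilizes on compact sets, $f=\phi_k$ near $x^k$. In particular, $\nabla f(x^k)=\lambda^k$.

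Together with (5.11), this says that $\nabla_xL_H(x^k,\lambda^{k-1})=0$. The function $L_H(\cdot,\lambda^{k-1})$ is strictly convex, because each variable has its own strictly convex penalty. Hence $x^k$ is its unique minimizer, and the algorithm generates exactly the prescribed sequences.

**The limit.** We have $\Phi(\lambda^k)=f(x^k)-\lambda^k\cdot x^k=-F_k\to0$. For $k\ge5$, Lemma 5.3(c) and the definition of the leading pair give $-3w_k\le\xi^k\cdot y^k\le0$. Since also $z_k\gamma_k\to0$, we get $f(x^k)\to0$.

The inequality $f(x)>\bar zx_5$ and the limit $f(x^k)-\bar z\gamma_k\to0$ show that $\Phi(\bar\lambda)=0$. On the other hand, $f\ge\phi_0\ge\vartheta\ln2$ on the feasible set, so $f^*>0$. The last assertion of the theorem follows from Lemma 5.3(d). ■

**Remark 5.1** In this example the multipliers converge, the dual values increase, stationarity holds exactly, and $\lambda_i^kx_i^k\to0$ for every $i$. Thus the monotonicity, boundedness and complementarity properties established for HALA in [9] all persist. They do not detect the failure.

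Theorems 4.1 and 5.1 together locate the threshold.

**Corollary 5.1** *Let $\tau_0>0$ and $a,p\ge0$. The rule $\tau_0/\ln^a(e+1/r)$ is globally convergent if and only if $a\le2$. The rule $\tau_0r^p$ is globally convergent if and only if $p=0$.*

*Proof.* Condition (1.2) holds for $a\le2$ and for $p=0$. Condition (1.3) holds for $a>2$ and for $p>0$. ■

**Corollary 5.2** *Let $\tau$ be a globally convergent rule. Consider any run on a problem satisfying C1–C3 in which $f$ is strongly convex and some constraint is inactive at the solution. Then, for every $a>2$,*
$$\limsup_{k\to\infty}\ k(\ln k)^a\big(f^*-\Phi(\lambda^k)\big)=\infty.$$

*Proof.* Otherwise, Proposition 3.4 and Remark 3.1 give $\tau(r)=O(\ln^{-a}(1/r))$. Then (1.3) holds, and Theorem 5.1 contradicts global convergence. ■

## 6 Conclusions

- Under C1–C3, the smoothing parameter of HALA may vanish like $\ln^{-2}$ of the multiplier without losing dual or ergodic primal convergence. Every higher power of the logarithm can destroy both.
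- Neither classical scaling, $\tau_0r$ or $\tau_0r^2$, is globally convergent with the hyperbolic penalty. The intermediate rules $\tau_0r^p$ with $0<p<1$ can also fail, but only on runs with unbounded primal iterates.
- On strongly convex semialgebraic problems with an inactive constraint, a globally convergent rule attains the dual gap $O(1/(k\ln^2k))$. No globally convergent smoothing rule attains a higher power of the logarithm.

## 7 Future Work

⋆ Conditions (1.2) and (1.3) settle every power of the logarithm, but they are not complementary. A rule of order $\ln^{-2}(1/r)/\ln\ln(1/r)$ satisfies neither, and we do not know whether it is globally convergent.

⋆ The objective in Theorem 5.1 is smooth but not analytic. We do not know whether the threshold changes for analytic data, or whether fewer than five constraints suffice.
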